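# The Approximability of Wasserstein Distributionally Robust Regression for Discrete Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the Wasserstein distributionally robust estimator of Li and Ziebart (2023) for discrete Bayesian networks can be computed. The estimator regresses a variable with $K+1$ categories on $n$ variables with at most $\rho+1$ categories each. We give a semidefinite regularizer whose minimizer has worst-case risk within a factor
$$\mathcal O\Big(\frac{\rho}{\ln(e\rho)}\,\ln\big(e\min(n,K)\big)\Big)$$
of the optimum, for every dataset and every radius. Under the non-uniform Gap Exponential Time Hypothesis, no polynomial-time algorithm improves the order of this factor. For binary predictors, no constant factor is achievable unless $\mathrm P=\mathrm{NP}$. The lower bounds apply to finding a good weight matrix, even without evaluating its risk, and hold at radius $1/m$ for $m$ samples.

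## 1 Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph. Many structure learning methods first estimate the skeleton, which is the graph with its orientations removed. For categorical variables, one way to do so is to encode each variable as a vector, regress it on the others, and read its neighbors from the weights (Barik and Honorio, 2018).

Li and Ziebart (2023) adapt this approach to corrupted data by distributionally robust optimization (DRO). Their Wasserstein estimator minimizes the largest squared-error risk over a ball around the empirical distribution, and their recovery theorem concerns the exact minimizer. However, the inner maximization ranges over exponentially many states, and they show that it is NP-hard. They mention the logarithmic approximation of Charikar and Wirth (2004) for Boolean quadratic programming as a possible route, and then use a greedy heuristic with no guarantee.

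This leaves the complexity of the estimator open in both directions. The inner problem includes a transport budget and one-hot constraints, which the Boolean guarantee does not cover. Conversely, a convex function that is hard to evaluate at some points can still be easy to minimize.

In this paper, we determine the best approximation ratio for the estimator up to a constant factor, assuming the non-uniform Gap Exponential Time Hypothesis (Gap-ETH). The ratio is a product of two terms. The categories of the predictors contribute $\rho/\ln(e\rho)$, and the transport budget contributes $\ln(e\min(n,K))$. One semidefinite program attains this ratio (Theorem 3), so a constant factor is available for networks of any size with bounded cardinalities. Both terms are necessary simultaneously (Theorem 8). Weaker complexity assumptions give nearly the same bound for binary predictors, and exclude every polylogarithmic guarantee for general predictors.

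### 1.1 Related Work

With continuous features, Wasserstein DRO for linear models often reduces to norm regularization (Shafieezadeh-Abadeh et al., 2019). Stefansson et al. (2026) give recent results for the squared loss. With discrete features, Selvi et al. (2022) and Belbasi et al. (2023) give polynomial-time algorithms for convex losses of a single linear score. Their hardness result uses a non-convex loss. For the vector-valued squared loss considered here, we know of no earlier approximation guarantee or inapproximability result.

For binary predictors and small radii, our problem is closely related to the positive semidefinite case of QP-Ratio. Bhaskara et al. (2012) approximate that case within $\mathcal O(\log^2 n)$. For general matrices, they prove APX-hardness and exclude constant factors under an average-case hypothesis. Lemma 2 and Proposition 6 show that, under Gap-ETH, $\Theta(\log n)$ is the right factor for estimating the positive semidefinite ratio. Bhattiprolu et al. (2021) study quadratic maximization over general convex sets.

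Our upper bound uses the Gaussian argument behind the little Grothendieck inequality (Nesterov, 1998; Khot and Naor, 2009). Gaining a logarithm by choosing the largest of several Gaussians goes back to Frieze and Jerrum (1997).

Our lower bound composes linear consistency constraints with a linear dictatorship test, following Guruswami et al. (2016) and Briët et al. (2017); see also Bhattiprolu et al. (2023). Those reductions use smooth Label Cover, whose size is too large for a tight logarithmic bound. We use the tensorization argument of Dinur and Steurer (2014) instead. We reduce the size by using unordered tuples, as in birthday repetition (Aaronson et al., 2014; Manurangsi and Raghavendra, 2017). The final step uses the selector arguments of Selman (1979) and Ko (1983). The main additions are a test that operates on many scales at once, and a dataset that turns any approximate estimator into a selector.

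## 2 Preliminaries

We fix notation, recall the estimator, and state the complexity assumptions.

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$, and let $e_c$ be the $c$-th standard basis vector. A *block matrix* $W$ has its rows partitioned into blocks $W_1,\dots,W_n$. We write $\|W\|_{\rm op}$ for its spectral norm, $\|W\|_F$ for its Frobenius norm, and $\nu(W)$ for the largest Euclidean norm of a row. The symbols $\le$ and $|\cdot|$ act entrywise, and $\preceq$ is the semidefinite order. The letter $C$ denotes an absolute constant that may change between occurrences. We put
$$\chi(\rho)=\rho/\ln(e\rho),\qquad \bar\varepsilon=\min(1,\varepsilon).$$

### 2.2 Distributionally Robust Node-wise Regression

Fix one node $Y\in\{0,\dots,K\}$ as the response. The other nodes are the predictors $X_j\in\{0,\dots,\rho_j\}$, $j\in[n]$, where $1\le\rho_j\le\rho$. We use dummy encoding: $\mathcal E(0)=0$ and $\mathcal E(c)=e_c$ for $c\ge1$, concatenated over variables. A weight matrix $W$ has blocks $W_j\in\mathbb R^{\rho_j\times K}$, and its loss is
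$$\ell_W(x,y)=\tfrac12\|\mathcal E(y)-W^\top\mathcal E(x)\|_2^2 .$$

Given $m$ samples and a rational $\varepsilon>0$, let $\mathcal A_\varepsilon$ be the set of distributions on the discrete state space within 1-Wasserstein distance $\varepsilon$ of the empirical distribution. The transport cost is $\|\mathcal E(x,y)-\mathcal E(x',y')\|_1$, as in the analysis of Li and Ziebart (2023). Their estimator minimizes
$$R_\varepsilon(W)=\max_{\mathbb Q\in\mathcal A_\varepsilon}\mathbb E_{\mathbb Q}\,\ell_W(X,Y).$$
We write $R_0$ for the empirical risk. A matrix $W$ is *$\alpha$-approximate* if $R_\varepsilon(W)\le\alpha\inf_{W'}R_\varepsilon(W')$.

### 2.3 Complexity Assumptions

A *formula* is a list of $M$ clauses, each a disjunction of literals on three distinct variables. It is *$\gamma$-far* if every assignment violates at least $\gamma M$ clauses.

We use the PCP theorem in the following form (Dinur, 2007). There are $\gamma>0$ and a polynomial-time map from 3SAT instances of size $M_0$ to formulas with $M_0(\ln M_0)^{\mathcal O(1)}$ clauses. It sends satisfiable instances to satisfiable formulas and all others to $\gamma$-far formulas.

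The Exponential Time Hypothesis (ETH) implies that 3SAT with $M_0$ clauses cannot be solved in time $2^{o(M_0)}$ (Impagliazzo et al., 2001). Our sharpest bound uses its gap version (Dinur, 2016; Manurangsi and Raghavendra, 2017), taken against circuits as in Aggarwal and Stephens-Davidowitz (2018).

**Assumption (Non-uniform Gap-ETH).** There are $\gamma,c_0>0$ such that no circuit family of size $\mathcal O(2^{c_0M})$ distinguishes satisfiable formulas with $M$ clauses from $\gamma$-far ones.

## 3 Method

We first identify the worst-case risk, up to constants, with a regularized empirical risk. We then relax the regularizer and show that the loss from this relaxation is unavoidable. Complete proofs appear in Appendix C.

### 3.1 Basic Formulation

A *move* is a vector with entries in $\{-1,0,1\}$ and at most one nonzero entry in each block. For $s\in[n]$, define
$$\phi_s(W)=\max_{z\text{ a move},\ \|z\|_1\le s}\|W^\top z\|_2=\max_{\|u\|_2=1}\ \max_{|\mathcal S|\le s}\ \sum_{j\in\mathcal S}\|W_ju\|_\infty ,\tag{1}$$
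and let
$$\Gamma_\varepsilon(W)=\max_{s\in[n]}\min(1,\varepsilon/s)\,\phi_s(W)^2 .$$

**Lemma 1 (Equivalent regularizer).** *For every dataset, radius and weight matrix,*
$$\max\{R_0(W),\ \Gamma_\varepsilon(W)/16,\ \bar\varepsilon/16\}\le R_\varepsilon(W)\le4R_0(W)+6\Gamma_\varepsilon(W)+4\bar\varepsilon .$$

For $\varepsilon\le1$ we have $\Gamma_\varepsilon(W)=\varepsilon\|W\|_\star^2$, where
$$\|W\|_\star=\max_{z\ne0\text{ a move}}\frac{\|W^\top z\|_2}{\sqrt{\|z\|_1}} .$$
This is a norm, and $\|W\|_\star\le\|W\|_{\rm op}\le\|W\|_F$. The Frobenius penalty in Proposition 5 of Li and Ziebart (2023) can exceed $\Gamma_\varepsilon$ by a factor of order $n^2$, as it does at $W=I_n$.

### 3.2 Semidefinite Regularization

For a block matrix $U$, relaxing $zz^\top$ gives
$$\sigma_s(U)=\max\{\langle UU^\top,Z\rangle:\ Z\succeq0,\ \operatorname{Tr}Z\le s,\ \text{each block }Z_{jj}\text{ is diagonal with }\operatorname{Tr}Z_{jj}\le1\}.$$
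We also allow short rows to be charged separately, which removes the dependence on $n$:
$$\Psi_s(W)=\min_{U+V=W}\big(\sigma_s(U)+s^2\nu(V)^2\big),\qquad \tilde\Gamma_\varepsilon(W)=\max_{s\in[n]}\min(1,\varepsilon/s)\,\Psi_s(W).$$

**Lemma 2 (Quality of the relaxation).** *For all $W$ and $\varepsilon$,*
$$\tfrac12\Gamma_\varepsilon(W)\le\tilde\Gamma_\varepsilon(W)\le C\chi(\rho)\ln\big(e\min(n,K)\big)\,\Gamma_\varepsilon(W).$$

**Theorem 3.** *A matrix $\check W$ that minimizes $R_0+\tilde\Gamma_\varepsilon$ to additive error $\bar\varepsilon$ can be computed in deterministic polynomial time. It is $C\chi(\rho)\ln(e\min(n,K))$-approximate.*

The guarantee requires no assumption on the data. If every node has at most $\rho+1$ categories, then $K\le\rho$ and the ratio is $\mathcal O(\rho)$ at every node, whatever the size of the network.

### 3.3 Lower Bounds

For $1\le t\le M$, put $\Lambda=(8eM/t)^t$, so that $\Lambda\ge\max(M,2^t)$. All exponents in $\Lambda^{\mathcal O(1)}$ and $2^{\mathcal O(t)}$ are absolute constants.

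The first lemma turns a formula into a list of linear maps. Their outputs can all be basis vectors if the formula is satisfiable, and have small coordinates on average if it is far from satisfiable.

**Lemma 4 (Encoding a formula).** *Given a formula and $t$, one can compute matrices $B_1,\dots,B_p\in\mathbb R^{7^t\times k}$ in time $\Lambda^{\mathcal O(1)}$. Their entries are signed square roots of rationals, and $p$ and $k\ge M$ depend only on $M$ and $t$. They satisfy:*

*(a) $\frac1p\sum_v\|B_vu\|_2^2\le2\|u\|_2^2$ for all $u$.*

*(b) If the formula is satisfiable, some unit vector $u$ makes every $B_vu$ a standard basis vector.*

*(c) If the formula is $\gamma$-far, then $\frac1p\sum_v\|B_vu\|_\infty^2\le2e^{-\gamma t/128}\|u\|_2^2$ for all $u$.*

The next map sends basis vectors to moves. It spreads a vector with small coordinates over $L$ different magnitudes, and the norm $\|\cdot\|_\star$ benefits from essentially only one of them.

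**Lemma 5 (Multiscale test).** *Let $1\le L\le t$, and let $\rho\le2^{\sqrt t}$ be a power of two. In time $2^{\mathcal O(t)}$ one can compute an integer $S\ge4\rho$ and a block matrix $F$ with blocks $F_j\in\mathbb R^{\rho\times7^t}$ as follows. Each column of $F$ is a move with exactly $LS$ nonzero entries, and for all $b$ and all $\tau>0$,*
$$\tau^2\,\big|\{j:\|F_jb\|_\infty\ge\tau\}\big|\le\frac{CS}{\chi(\rho)}\Big(\|b\|_2^2+\rho^22^{L/2}\|b\|_2\|b\|_\infty\Big).$$

Composing the two lemmas shows that the regularizer is hard to evaluate.

**Proposition 6 (A gap for the regularizer).** *For each $\gamma\in(0,1)$ there are $c_\gamma,t_\gamma>0$ with the following property. Let $t_\gamma\le t\le M$, and let $\rho\le2^{\sqrt t}$ be a power of two. From a formula one can compute, in time $\Lambda^{\mathcal O(1)}$, an integer matrix $A$ with at least $M$ columns and blocks of $\rho$ rows, and positive integers $\beta$ and $\alpha\ge c_\gamma\chi(\rho)t$, such that*
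$$\gamma\text{-far}\implies\|A\|_\star\le\beta,\qquad\text{satisfiable}\implies\|A\|_\star\ge240\sqrt\alpha\,\beta .$$
*All these integers have magnitude $\Lambda^{\mathcal O(1)}$. The numbers $\alpha,\beta$ and the shape of $A$ depend only on $M,t,\rho,\gamma$.*

Proposition 6 does not yet constrain an estimator, which need not know its own risk. We therefore build a dataset that can be fitted in two ways, so that a good estimator must reveal which is cheaper.

**Lemma 7 (Selection).** *Let $\alpha,\beta$ be positive integers, and let $A^{(0)},A^{(1)}$ be integer matrices of the same shape, with $k$ columns and blocks of $\rho$ rows. In time polynomial in $\alpha$, $\beta$, the dimensions and the largest absolute entry, one can build a dataset with $\rho_j\le\rho$ and $K=k^2\le n$ that has the following property. Suppose one matrix has $\star$-norm at most $\beta$ and the other at least $240\sqrt\alpha\,\beta$. Then from any $\alpha$-approximate $W$ at radius $\varepsilon=1/m$, one can determine which is which in polynomial time.*

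We say that an algorithm *achieves ratio* $\alpha(n)$ if it returns an $\alpha(n)$-approximate matrix whenever $n$ is sufficiently large.

**Theorem 8.** *The following statements hold for deterministic polynomial-time algorithms, even on instances with $\varepsilon=1/m$ and $K\le n$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves a constant ratio for $\rho=1$.*

*(b) Let $\eta\in(0,1/2)$. Unless NP has quasi-polynomial-time algorithms, no algorithm achieves ratio $(\ln n)^{1-\eta}$ for $\rho=1$, or ratio $2^{(\ln n)^{1/2-\eta}}$ for unrestricted $\rho$.*

*(c) Under ETH, no algorithm achieves ratio $o(\ln n/\ln\ln\ln n)$ for $\rho=1$.*

*(d) Assume non-uniform Gap-ETH. For every $d\ge1$ there is $c_d>0$ such that, for every fixed $\rho$, no algorithm running in time $\mathcal O(\mathrm{size}^d)$ achieves ratio $c_d\,\chi(\rho)\ln n$. This also holds for randomized algorithms that succeed with probability $2/3$.*

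*Proof sketch.* Proposition 6 and Lemma 7 turn an estimator of ratio at most $c_\gamma\chi(\rho)t$ into a procedure that picks out a satisfiable formula when it is paired with a $\gamma$-far one. The instances have $\ln n=\mathcal O(t\ln(8eM/t))$. For (a)–(c), we use this procedure to fix the variables of a 3SAT instance one at a time. For (d), we take $t$ proportional to $M$, so that $\ln n=\mathcal O(t)$, and compare the input with a short list of hard-wired formulas. ∎

The constant in (d) does not depend on $\rho$, and $\ln n\ge\ln\min(n,K)$. Thus (d) matches the product in Theorem 3. The radius $1/m$ has the form $\varepsilon_0/m$ used in the recovery theorem of Li and Ziebart (2023). It gives the adversary a total budget of one encoded bit for the entire dataset.

## 4 Discussion and Conclusion

Under non-uniform Gap-ETH, the best polynomial-time ratio for categorical Wasserstein regression has order $\chi(\rho)\ln(e\min(n,K))$. A regularized empirical risk attains it. Consequently, no efficient treatment of the inner maximization, greedy or otherwise, has a worst-case guarantee of smaller order.

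These results concern the robust objective. The hard datasets have collinear predictors and require large weights, and we do not claim that they satisfy the incoherence conditions used for skeleton recovery. Nor do we claim that an approximate minimizer inherits a recovery guarantee. We have treated dummy encoding with the $\ell_1$ cost. It remains open whether the tight lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.

## A Algorithms

The following construction is used in Lemma 7.

**Algorithm 1 (A dataset with two exact fits).**

*Input:* integer block matrices $A_0,A_1$ with $K$ columns, blocks of $\rho$ rows, and entries in $[-D,D]$; a repetition count $N_0$.

*Variables:* The response is $Y\in\{0,\dots,K\}$. Each block of $A_i$ has a *main* predictor with $\rho+1$ values, whose nonzero values correspond to the rows of that block. There are also binary *auxiliary* predictors $X^+_{ich}$ and $X^-_{ich}$ for $i\in\{0,1\}$, $c\in[K]$ and $h\in[D]$.

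*Samples:* In each sample, every variable not mentioned is $0$.

1. For each $c$, create a sample with $X^+_{0c1}=X^+_{1c1}=1$ and $Y=c$.
2. For each $i,c,h,h'$, create a sample with $X^+_{ich}=X^-_{ich'}=1$.
3. For each $i$ and each row $w$ of $A_i$, create a sample in which the main predictor for that row takes the corresponding value. In this sample, for every $c$, also set $X^-_{ich}=1$ for $1\le h\le w_c$ and $X^+_{ich}=1$ for $1\le h\le-w_c$.

*Output:* these samples, each repeated $N_0$ times.

## B Optimization Details

A small multiple of the identity is strictly feasible in the definition of $\sigma_s$. By semidefinite duality, $\sigma_s(U)$ is therefore the minimum of $s\lambda+\sum_jd_j$ subject to $\lambda,d_j\ge0$ and $UU^\top\preceq D$. Here $D$ ranges over symmetric block-diagonal matrices whose $j$-th block has all diagonal entries equal to $\lambda+d_j$.

Introduce such variables $U_s,D_s,\lambda_s,d_{sj}$ for each $s\in[n]$, together with scalars $\nu_s$ and $\tau$. Minimizing $R_0+\tilde\Gamma_\varepsilon$ is equivalent to minimizing $R_0(W)+\tau$ subject to
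$$\begin{pmatrix}D_s&U_s\\U_s^\top&I\end{pmatrix}\succeq0,\qquad\nu(W-U_s)^2\le\nu_s,\qquad\min(1,\varepsilon/s)\Big(s\lambda_s+\sum_jd_{sj}+s^2\nu_s\Big)\le\tau$$
for all $s$. The quadratic terms are convex, so this is a semidefinite program of polynomial size.

Its value is at most $R_0(0)\le1/2$. Hence every variable has magnitude $\mathcal O(n/\bar\varepsilon)$ at an optimum. The point with $W=U_s=0$, $\lambda_s=d_{sj}=\nu_s=1$, $D_s=2I$ and $\tau=4n^2$ is the center of a feasible ball of inverse-polynomial radius. The ellipsoid method thus finds a feasible point within $\bar\varepsilon$ of the optimal value in polynomial time (Grötschel et al., 1988).

## C Technical Proofs

We use three standard facts.

- For independent standard Gaussians, $\mathbb E\max_{c\le i}|\xi_c|\ge\sqrt{\ln(ei)}/C$.
- Let $X$ be a sum of independent symmetric variables bounded by $a$, with total variance $v$. Bernstein's inequality gives $(\mathbb EX^{2r})^{1/(2r)}\le C(\sqrt{rv}+ra)$ for integers $r\ge1$ (Boucheron et al., 2013, Chapter 2). This needs only $2r$-wise independence, which determines the moment.
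- The values of a uniformly random polynomial of degree less than $d$ over $\mathbb F_q$ are uniform and $d$-wise independent. The sample space has size $q^d$.

### Proof of Lemma 1

**(i) Lower bounds.** The empirical distribution lies in $\mathcal A_\varepsilon$, so $R_\varepsilon\ge R_0$.

Fix $s$, and let $u,\mathcal S$ attain (1). For each $j\in\mathcal S$, the values of $\langle W_ju,\mathcal E(x_j)\rangle$ are $0$ and the entries of $W_ju$. Their maximum and minimum therefore differ by at least $\|W_ju\|_\infty$. In a given sample, set all predictors in $\mathcal S$ to maximizing values, or all to minimizing values. The two resulting residuals satisfy $\|r^+-r^-\|_2\ge\phi_s$, so their average loss is
$$\tfrac14(\|r^+\|_2^2+\|r^-\|_2^2)\ge\phi_s^2/8 .$$
Each change costs at most $2s$. Move a fraction $\min(1,\varepsilon/(2s))$ of every sample, split equally between the two changes. This gives $R_\varepsilon\ge\min(1,\varepsilon/s)\phi_s^2/16$.

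Setting $Y$ to $0$ or to $1$ costs at most $2$ and gives residuals at distance $1$. The same argument yields $R_\varepsilon\ge\bar\varepsilon/16$.

**(ii) Upper bound.** Every move satisfies $\|W^\top z\|_2^2\le\Gamma_\varepsilon(1+\|z\|_1/\varepsilon)$. Couple an empirical sample $(x,y)$ to $(x',y')$ with expected cost at most $\varepsilon$. The positive and negative parts $z^\pm$ of $\mathcal E(x')-\mathcal E(x)$ are moves. With $\Delta=\mathcal E(y')-\mathcal E(y)$, Cauchy–Schwarz gives
$$\ell_W(x',y')\le4\ell_W(x,y)+2\|\Delta\|_2^2+2\|W^\top z^+\|_2^2+2\|W^\top z^-\|_2^2 .$$
Take expectations, using $\mathbb E\|\Delta\|_2^2=\mathbb E\|\Delta\|_1\le\min(2,\varepsilon)$ and $\mathbb E(\|z^+\|_1+\|z^-\|_1)\le\varepsilon$. ∎

### Proof of Lemma 2

If $z$ is a move with $\|z\|_1\le s$, then $zz^\top$ is feasible for $\sigma_s$. Thus $\|W^\top z\|_2\le\sqrt{\sigma_s(U)}+s\nu(V)$ whenever $W=U+V$. It follows that $\phi_s^2\le2\Psi_s$, which proves the first inequality.

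**(i) A Gaussian inequality.** Let $g,h$ be centered, jointly Gaussian vectors of the same dimension, at most $\rho$. Suppose $g$ has diagonal covariance with trace $\zeta^2$. We claim that
$$\mathbb E\langle g,h\rangle\le C\zeta\sqrt{\chi(\rho)}\;\mathbb E\|h\|_\infty .\tag{2}$$

Discard the coordinates where $g$ has variance zero, and normalize the others to independent standard Gaussians $\xi_c$. Put $\mu_c=\mathbb E\xi_ch_c$, ordered so that $|\mu_1|\ge|\mu_2|\ge\cdots$. Then $\mathbb E\langle g,h\rangle\le\zeta\|\mu\|_2$.

Fix $i$, and let $c^*$ maximize $|\xi_c|$ over $c\le i$. The conditional expectation $\mathbb E[h_c\mid\xi]$ equals $\mu_c\xi_c$ plus a linear function of the other coordinates. By sign symmetry, that function contributes nothing to the following expectation:
$$\mathbb E\|h\|_\infty\ge\mathbb E\big[\operatorname{sign}(\mu_{c^*}\xi_{c^*})h_{c^*}\big]=\frac1i\sum_{c\le i}|\mu_c|\cdot\mathbb E\max_{c\le i}|\xi_c|\ge\frac{|\mu_i|\sqrt{\ln(ei)}}C .$$
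Since $\sum_{i\le\rho}1/\ln(ei)\le C\chi(\rho)$, inequality (2) follows.

**(ii) The short rows.** Fix $s$. Put $G^2=\Gamma_\varepsilon(W)\max(1,s/\varepsilon)$ and $\psi(i)=\sqrt{\max(1,i/s)}$. By the definition of $\Gamma_\varepsilon$,
$$\phi_i(W)\le G\psi(i)\qquad\text{for all }i\in[n].\tag{3}$$
Order the blocks by decreasing $\nu(W_j)$, and let $N=\min(n,sK)$. Let $U$ agree with $W$ on the first $N$ blocks and vanish elsewhere, and put $V=W-U$.

If $N=n$, then $V=0$. Otherwise $N=sK$, and a standard Gaussian $\xi\in\mathbb R^K$ gives
$$\sqrt{2/\pi}\,N\nu(V)\le\mathbb E\sum_{j\le N}\|W_j\xi\|_\infty\le\phi_N(W)\,\mathbb E\|\xi\|_2\le GK .$$
In both cases, $s^2\nu(V)^2\le\pi G^2/2$.

**(iii) The remaining rows.** Let $Z$ attain $\sigma=\sigma_s(U)$. Draw $g\sim\mathcal N(0,Z)$, and put $u=U^\top g$ and $\zeta_j=\sqrt{\operatorname{Tr}Z_{jj}}$. By (2),
$$\sigma=\mathbb E\|u\|_2^2=\sum_{j\le N}\mathbb E\langle g_j,W_ju\rangle\le C\sqrt{\chi(\rho)}\;\mathbb E\sum_{j\le N}\zeta_j\|W_ju\|_\infty .$$
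Reorder these $N$ blocks so that $1\ge\zeta_1\ge\dots\ge\zeta_N$, and set $\zeta_{N+1}=0$. Summation by parts, together with (1) and (3), gives
$$\begin{aligned}\sum_{j\le N}\zeta_j\|W_ju\|_\infty&\le G\|u\|_2\sum_{i\le N}(\zeta_i-\zeta_{i+1})\psi(i)\\&=G\|u\|_2\Big(\zeta_1+\sum_{s<i\le N}\zeta_i\frac{\sqrt i-\sqrt{i-1}}{\sqrt s}\Big)\\&\le G\|u\|_2\Big(1+\tfrac12\sqrt{\ln(N/s)}\Big).\end{aligned}$$
The last step uses Cauchy–Schwarz, $\sum_i\zeta_i^2\le s$, and $(\sqrt i-\sqrt{i-1})^2\le\frac14\ln\frac i{i-1}$.

Now $\mathbb E\|u\|_2\le\sqrt\sigma$ and $N/s\le\min(n,K)$. Hence $\sigma\le C\chi(\rho)\ln(e\min(n,K))G^2$. By (ii), a bound of the same form holds for $\Psi_s(W)$. Multiplying by $\min(1,\varepsilon/s)$ finishes the proof. ∎

### Proof of Theorem 3

Appendix B gives the running time. For every $W$, Lemmas 1 and 2 give
$$\begin{aligned}R_\varepsilon(\check W)&\le12\big(R_0(\check W)+\tilde\Gamma_\varepsilon(\check W)\big)+4\bar\varepsilon\\&\le12\big(R_0(W)+\tilde\Gamma_\varepsilon(W)\big)+16\bar\varepsilon\\&\le C\chi(\rho)\ln\big(e\min(n,K)\big)R_\varepsilon(W).\qquad∎\end{aligned}$$

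### Proof of Lemma 4

**(i) A consistency operator.** Each clause has seven *labels*, its satisfying local assignments. Add one common dummy variable to every clause, and let every label assign it the value $0$.

For a variable $x$ of clause $v$, let $P_{vx}\in\{0,1\}^{2\times7}$ send the basis vector of a label to the basis vector of its value at $x$. For $h=(h_v)_{v\in[M]}$ with $h_v\in\mathbb R^7$, let $\bar h_x$ be the average of $P_{vx}h_v$ over the clauses containing $x$. Define an entrywise nonnegative matrix $G$ and a symmetric matrix $D$ by
$$Gh=\big(\tfrac12\bar h_x\big)_{v\in[M],\,x\in v},\qquad h^\top Dh=\frac14\sum_v\sum_{x\in v}\|P_{vx}h_v\|_2^2 .$$
Then
$$h^\top(D-G^\top G)h=\frac14\sum_v\sum_{x\in v}\|P_{vx}h_v-\bar h_x\|_2^2 .\tag{4}$$
The matrix $D$ is block diagonal with $7\times7$ blocks, has entries in $[0,1]$, and has unit diagonal. So $D\preceq7I$, and the rational matrix
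$$Q=I-\tfrac18(D-G^\top G)$$
satisfies $0\preceq Q\preceq I$. If $h$ indicates the labels of a satisfying assignment, then (4) vanishes and $Qh=h$.

Let $T$ sum the entries of each block, so that $(Th)_v=\mathbf 1^\top h_v$. Let $H\ge0$ be obtained by stacking $\sqrt{7/8}\,T$ and $\sqrt{1/8}\,G$. Since $|I-D/8|\le\frac78T^\top T$, we have
$$|Q|\le H^\top H .\tag{5}$$

**(ii) One copy.** Suppose the formula is $\gamma$-far. We show that
$$\|Hh\|_2^2\le(1-\gamma/128)\|Th\|_2^2\qquad\text{for all }h\ge0 .\tag{6}$$
Fix $a=Th$. By convexity, we may assume that each $h_v$ is $a_v$ times the basis vector of one label. Then $h^\top Dh=\|a\|_2^2$. Let $\bar a$ be the mean of the $a_v$, and put $\Delta=\sum_v(a_v-\bar a)^2$. The dummy variable contributes $\Delta/4$ to (4).

Assign to every other variable $x$ a value at which $\bar h_x$ is largest. Let $\mathcal B$ be the set of violated clauses, so $|\mathcal B|\ge\gamma M$. For $v\in\mathcal B$, the label of $v$ disagrees with this assignment at some $x$. Let $\mu$ be the coordinate of $\bar h_x$ at the label's value, and $\mu'\ge\mu\ge0$ the other coordinate. Then
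$$\|P_{vx}h_v-\bar h_x\|_2^2=(a_v-\mu)^2+\mu'^2\ge a_v^2/2 .$$
Consequently,
$$16\big(\|a\|_2^2-\|Gh\|_2^2\big)\ge4\Delta+2\sum_{v\in\mathcal B}a_v^2 .$$
On the other hand, $\bar a^2\le2a_v^2+2(a_v-\bar a)^2$ gives
$$\gamma\|a\|_2^2\le|\mathcal B|\bar a^2+\Delta\le2\sum_{v\in\mathcal B}a_v^2+3\Delta .$$
Thus $\|Gh\|_2^2\le(1-\gamma/16)\|a\|_2^2$, which implies (6).

**(iii) Tensor powers.** We tensorize (6) as in Dinur and Steurer (2014). For a matrix $N\ge0$ and a vector $f\ge0$, apply (6) to each slice of $(I\otimes N)f$. This gives
$$\|(H\otimes N)f\|_2^2\le(1-\gamma/128)\|(T\otimes N)f\|_2^2 .$$
We may therefore replace the factors of $H^{\otimes t}$ by $T$ one at a time.

Put $\delta=e^{-\gamma t/128}$, and divide vectors in the tensor power into blocks $f_{\mathbf v}\in\mathbb R^{7^t}$ indexed by $\mathbf v\in[M]^t$. For every real $f$, the inequality $0\preceq Q^{\otimes t}\preceq I$ and (5) yield
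$$\|Q^{\otimes t}f\|_2^2\le f^\top Q^{\otimes t}f\le\big\|H^{\otimes t}|f|\big\|_2^2\le\delta\sum_{\mathbf v}\|f_{\mathbf v}\|_1^2 .$$
Given $b=Q^{\otimes t}w$, form $f$ by keeping one entry of largest magnitude in each block of $b$ and zeroing the rest. Then $\|f\|_2^2=\langle f,b\rangle=\langle Q^{\otimes t}f,w\rangle\le\sqrt\delta\,\|f\|_2\|w\|_2$. Hence
$$\sum_{\mathbf v}\|b_{\mathbf v}\|_\infty^2\le\delta\|w\|_2^2 .\tag{7}$$

**(iv) Restriction to symmetric tensors.** Permutations of the $t$ positions divide $([M]\times[7])^t$ into $k=\binom{7M+t-1}t$ orbits, and $M\le k\le\Lambda$. Let $J$ have the columns $\mathbf 1_O/\sqrt{|O|}$, one for each orbit $O$. It is an isometry from $\mathbb R^k$ onto the symmetric tensors. Define
$$B_{\mathbf v}u=M^{t/2}(Q^{\otimes t}Ju)_{\mathbf v}.$$
The tensor $b=Q^{\otimes t}Ju$ is symmetric. So the norms of $b_{\mathbf v}$ depend only on the orbit $o$ of $\mathbf v$ in $[M]^t$, and there are at most $k$ such orbits.

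For each $o$, choose a representative $\mathbf v$ and list $B_{\mathbf v}$ exactly $\lfloor2k|o|/M^t\rfloor$ times. The resulting list $B_1,\dots,B_p$ has $k\le p\le2k$. For both the $\ell_2$ and $\ell_\infty$ norms,
$$\frac1p\sum_{v=1}^p\|B_vu\|^2\le2\sum_{\mathbf v\in[M]^t}\|b_{\mathbf v}\|^2 .$$
This proves (a), and with (7) it proves (c). For (b), let $h$ indicate a satisfying assignment, and choose $u$ with $Ju=M^{-t/2}h^{\otimes t}$.

Finally, $(Q^{\otimes t}\mathbf 1_O)_{i_1,\dots,i_t}$ is the coefficient of the monomial corresponding to $O$ in $\prod_{l=1}^t(\sum_jQ_{i_lj}z_j)$. Every partial product has at most $k$ monomials. So all required entries can be computed in time $\Lambda^{\mathcal O(1)}$, without forming $Q^{\otimes t}$. ∎

### Proof of Lemma 5

**(i) Construction.** Put $r=2+\log_2\rho$, so that $r\le2\rho$. At level $l\in[L]$, draw two independent families:

- Four-wise independent vectors $\xi_1,\dots,\xi_{7^t}\in\mathbb R^{\rho^4}$. Each is a uniformly random signed basis vector with probability $2^{-l}$, and is zero otherwise.
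- $2r$-wise independent, uniformly random signed basis vectors $\eta_1,\dots,\eta_{\rho^4}\in\mathbb R^\rho$.

Generate the first family by random polynomials over $\mathbb F_q$, where $q$ is the least power of two with $q\ge\max(7^t,2^{L+1}\rho^4)$. Generate the second over $\mathbb F_{2\rho^4}$. Each level has $S=q^4(2\rho^4)^{2r}$ equally likely outcomes. Since $L\le t$ and $\log_2\rho\le\sqrt t$, we have $S=2^{\mathcal O(t)}$.

For each level $l$ and each outcome, include in $F$ exactly $2^l$ copies of the block
$$[\eta_1\ \cdots\ \eta_{\rho^4}]\,[\xi_1\ \cdots\ \xi_{7^t}].$$
Column $i$ of this block is a signed basis vector if $\xi_i\ne0$, and is zero otherwise. So every column of $F$ is a move, with exactly $S$ nonzero entries at each level.

**(ii) A fourth moment bound.** Fix $l$, and put $y=\sum_ib_i\xi_i$ and $w=\sum_ay_a\eta_a$. Given $y$, each coordinate of $w$ has variance $\|y\|_2^2/\rho$ and summands bounded by $\|y\|_\infty$. Apply the Bernstein moment bound, sum the $2r$-th moments over the coordinates, and use $\rho^{1/(2r)}\le\sqrt2$. This gives
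$$\big(\mathbb E[\|w\|_\infty^4\mid y]\big)^{1/4}\le C\big(\sqrt{r/\rho}\,\|y\|_2+r\|y\|_\infty\big)\le C\sqrt{r/\rho}\;\rho\|y\|_4 .$$
The last step uses $\|y\|_2\le\rho\|y\|_4$ and $r\le2\rho$. By four-wise independence,
$$\rho^4\,\mathbb E\|y\|_4^4\le3\cdot4^{-l}\|b\|_2^4+\rho^42^{-l}\|b\|_4^4 .$$
Now $\|b\|_4^4\le\|b\|_2^2\|b\|_\infty^2$ and $r/\rho\le C/\chi(\rho)$. Therefore
$$\mathbb E\|w\|_\infty^4\le4^{-l}\kappa^2,\qquad\text{where}\quad\kappa=\frac C{\chi(\rho)}\Big(\|b\|_2^2+\rho^22^{L/2}\|b\|_2\|b\|_\infty\Big).$$

**(iii) Summing over the levels.** Markov's inequality gives
$$\tau^2\big|\{j:\|F_jb\|_\infty\ge\tau\}\big|\le S\sum_{l=1}^L\min\Big(2^l\tau^2,\frac{\kappa^2}{2^l\tau^2}\Big)\le4S\kappa ,$$
because the terms decay geometrically on both sides of $2^l\tau^2=\kappa$. ∎

### Proof of Proposition 6

Decreasing $\gamma$ if necessary, assume it is rational. Put $L=\lfloor\gamma t/256\rfloor$ and $\delta=e^{-\gamma t/128}$. For large $t_\gamma$, we have $L\ge1$ and $\rho^42^L\delta\le1$. Let $A'$ be obtained by stacking $FB_1,\dots,FB_p$.

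If the formula is satisfiable, take $u$ from Lemma 4(b). Then $z=A'u$ is a move with $pLS$ nonzero entries, and $\|A'^\top z\|_2\ge\langle z,A'u\rangle=\|z\|_1$. Thus $\|A'\|_\star\ge\sqrt{pLS}$.

If the formula is $\gamma$-far, let $u$ be any unit vector, and sum the bound of Lemma 5 over $b=B_vu$. By Lemma 4(a,c) and Cauchy–Schwarz, the expression in parentheses averages to at most $2+2\rho^22^{L/2}\sqrt\delta\le4$. So for all $\tau>0$,
$$\tau^2\big|\{j:\|A'_ju\|_\infty\ge\tau\}\big|\le\kappa,\qquad\text{where}\quad\kappa=CpS/\chi(\rho)\ge1 .$$
The $i$-th largest of the numbers $\|A'_ju\|_\infty$ is therefore at most $\sqrt{\kappa/i}$. By (1), $\phi_s(A')\le2\sqrt{\kappa s}$ for all $s$. Hence $\|A'\|_\star\le2\sqrt\kappa$.

It remains to round. Let $\lambda$ be the number of entries of $A'$, and let $A$ be an integer matrix whose entries are within $1$ of those of $\lambda A'$. Then $\|A-\lambda A'\|_\star\le\lambda$. Choose an integer $\beta\in[3\lambda\sqrt\kappa,5\lambda\sqrt\kappa]$. In the far case, $\|A\|_\star\le\beta$. In the satisfiable case,
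$$\|A\|_\star^2\ge\lambda^2pLS/4\ge\beta^2L\chi(\rho)/C .$$
For large $t_\gamma$, this permits an integer $\alpha$ of order $L\chi(\rho)$ with $\|A\|_\star\ge240\sqrt\alpha\,\beta$. By Lemma 4(a), the entries of $A'$ have magnitude at most $\sqrt{2p7^t}$, which gives the size bounds. ∎

### Proof of Lemma 7

**(i) Construction.** Let $q$ be the least power of two with $q\ge\max(k,2)$. Let the rows of $P\in\{\pm1\}^{q^4\times k}$ enumerate a family of four-wise independent uniform signs. The second and fourth moments, with Hölder's inequality, give
$$P^\top P=q^4I,\qquad\|Py\|_1\ge q^4\|y\|_2/\sqrt3 .\tag{8}$$
Let the integer $a\ge1$ bound the absolute entries of both input matrices, and put
$$A_0=2a\,A^{(0)}\otimes P,\qquad A_1=2a\,P\otimes A^{(1)},\qquad D=2a^2,\qquad\beta'=2aq^2\beta .$$
A block of $A_i$ is the tensor product of a block of $A^{(i)}$ with one row of $P$. Both matrices have $K=k^2$ columns, entries in $[-D,D]$, and the same number $N$ of rows. Run Algorithm 1 with $N_0=56\alpha\beta'^2\cdot36K^2D^2N$. There are $4KD$ auxiliary predictors, so $n\ge K$.

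**(ii) The optimum is small.** Let $i$ satisfy $\|A^{(i)}\|_\star\le\beta$. A move $z$ for $A_i$ consists of one move $z_h$ for $A^{(i)}$ for each row $h$ of $P$. Since $\|P\|_{\rm op}=q^2$,
$$\|A_i^\top z\|_2^2\le(2aq^2)^2\sum_h\|A^{(i)\top}z_h\|_2^2\le\beta'^2\|z\|_1 .$$
Thus $\|A_i\|_\star\le\beta'$.

Give the main predictors of $A_i$ the weights $A_i$. Give $X^\pm_{ich}$ the weights $\pm e_c^\top$, and set all other weights to zero. This fits every sample exactly. The auxiliary rows have spectral norm $\sqrt{2D}\le\beta'$, so the whole matrix has $\star$-norm at most $2\beta'$. By Lemma 1,
$$\inf R_\varepsilon\le24\varepsilon\beta'^2+4\varepsilon\le28\varepsilon\beta'^2 .$$

**(iii) The form of an approximate solution.** Let $W$ be $\alpha$-approximate. Lemma 1 gives
$$\|W\|_\star\le\sqrt{448\alpha}\,\beta'\le22\sqrt\alpha\,\beta',\qquad R_0(W)\le28\alpha\beta'^2/m .$$
Each sample occurs at least $N_0$ times, so every residual has norm at most
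$$\theta=\sqrt{56\alpha\beta'^2/N_0}=\frac1{6KD\sqrt N}.$$

For $i\in\{0,1\}$, let $U_i\in\mathbb R^{K\times K}$ have as its $c$-th row the weights of $X^+_{ic1}$. Samples of type 1 give
$$\|U_0+U_1-I\|_{\rm op}\le\sqrt K\,\theta\le1/6 .\tag{9}$$
Samples of type 2 put the weights of $X^\pm_{ich}$ within $2\theta$ of $\pm e_c^\top U_i$. Samples of type 3 then put the main weights corresponding to a row $w$ of $A_i$ within $\theta+2KD\theta\le3KD\theta$ of $wU_i$.

The main weights on side $i$ therefore differ from $A_iU_i$ by at most $1/2$ in Frobenius norm. Deleting blocks cannot increase the $\star$-norm, so
$$\|A_iU_i\|_\star\le23\sqrt\alpha\,\beta'\qquad(i=0,1).\tag{10}$$

**(iv) Reading off the answer.** Suppose $A^{(0)}$ has the large norm. Choose a nonzero move $z$ with $A^{(0)\top}z=\mu u$, where $\|u\|_2=1$ and $\mu\ge240\beta\sqrt{\alpha\|z\|_1}$. For every $\omega\in\{\pm1\}^{q^4}$, the vector $z\otimes\omega$ is a move with $q^4\|z\|_1$ nonzero entries. So (10) gives
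$$\|U_0^\top(u\otimes P^\top\omega)\|_2\le23q^4/240 .$$
The convex hull of the vectors $P^\top\omega$ has support function $y\mapsto\|Py\|_1$. By (8), it contains the ball of radius $q^4/\sqrt3$. Since $23\sqrt3<40$,
$$\|U_0^\top(u\otimes y)\|_2\le1/6\qquad\text{for every unit }y .\tag{11}$$

If instead $A^{(1)}$ has the large norm, the same argument gives a unit vector $u$ with $\|U_1^\top(y\otimes u)\|_2\le1/6$ for every unit $y$. By (9),
$$\|U_0^\top(y\otimes u)\|_2\ge2/3\qquad\text{for every unit }y .\tag{12}$$

We can distinguish these cases without finding $u$. Consider
$$\vartheta=\min_\Sigma\max_{\Sigma'}\langle U_0U_0^\top,\Sigma\otimes\Sigma'\rangle,$$
where $\Sigma,\Sigma'$ range over positive semidefinite $k\times k$ matrices of trace one. Under (11), the choice $\Sigma=uu^\top$ shows $\vartheta\le1/36$. Under (12), the choice $\Sigma'=uu^\top$ shows $\vartheta\ge4/9$.

The inner maximum is the largest eigenvalue of a symmetric matrix that depends linearly on $\Sigma$. So $\vartheta$ is the value of a semidefinite program and can be computed to error $1/10$ in polynomial time. This decides the case. ∎

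### Proof of Theorem 8

**(i) A selector.** Given two formulas with $M$ clauses, apply Proposition 6 to both, build the dataset of Lemma 7, and run the assumed algorithm. Select the formula whose matrix the test in Lemma 7 reports as large.

If the algorithm's running time has exponent $d$, this procedure takes time $\Lambda^{\mathcal O(d)}$ on every pair. The dataset satisfies
$$n\ge M,\qquad\ln n\le Ct\ln(8eM/t).\tag{13}$$
Suppose the algorithm's ratio on this dataset is at most $c_\gamma\chi(\rho)t$. Then, whenever one formula is satisfiable and the other is $\gamma$-far, the satisfiable one is selected.

**(ii) Parts (a)–(c).** Take a 3SAT instance with $M_0$ clauses, and form its two restrictions on one variable. Apply the PCP theorem to both. Repeat their clause lists cyclically to a common length $M\ge M_0$ with $M=M_0(\ln M_0)^{\mathcal O(1)}$. This reduces the gap $\gamma$ by at most half. Keep the restriction that the selector chooses, and continue with the next variable.

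If the current instance is satisfiable, so is the restriction kept: either both restrictions are satisfiable, or the guarantee in (i) applies. Checking the final assignment therefore decides 3SAT with $\mathcal O(M_0)$ calls to the selector. It remains to choose the parameters.

For (a), take $\rho=1$ and let $t$ be a sufficiently large constant. The total time is polynomial.

For (b), take $t=\lceil(\ln M)^a\rceil$ with an integer $a>1/\eta$. The total time is quasi-polynomial, and $\ln n=\mathcal O((\ln M)^{a+1})$. Hence
$$(\ln n)^{1-\eta}=o(t),\qquad(\ln n)^{1/2-\eta}=o(\sqrt t).$$
Use $\rho=1$ for the first assertion and $\rho=2^{\lfloor\sqrt t\rfloor}$ for the second.

For (c), take $\rho=1$ and $t=\lceil M_0/\ln M_0\rceil$. Then $\ln\Lambda=\mathcal O(t\ln\ln M_0)=o(M_0)$, so the total time is $2^{o(M_0)}$. The function $x/\ln\ln x$ is eventually increasing, so (13) gives $\ln n/\ln\ln\ln n=\mathcal O(t)$. The assumed ratio is thus $o(t)$, as required.

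**(iii) Part (d).** Let $\gamma,c_0$ come from the assumption. Run the reduction with the largest power of two $\rho'\le\rho$, which satisfies $\chi(\rho')\ge\chi(\rho)/2$.

Take $t=\lfloor\theta M\rfloor$. Since $\theta\ln(8e/\theta)\to0$ as $\theta\to0$, we can choose $\theta>0$, depending only on $d$ and $c_0$, so that the selector has circuits of size $2^{c_0M/2}$ for large $M$. The condition $\rho'\le2^{\sqrt t}$ also holds for large $M$. By (13), $\ln n\le C_\theta t$, where $C_\theta$ does not depend on $\rho$. With $c_d=c_\gamma/(2C_\theta)$, the guarantee in (i) applies.

There are $2^{\mathcal O(M\ln M)}$ formulas with $M$ clauses on the variables $1,\dots,3M$. If the algorithm is randomized, take the majority of polynomially many runs of the selector. By a union bound, some fixed choice of random bits is then correct on all pairs consisting of a satisfiable formula and a $\gamma$-far one. Hard-wire that choice.

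Always give the selector its inputs in lexicographic order, and say that the selected formula *beats* the other. This defines a tournament on the $\gamma$-far formulas. In any tournament, some vertex beats at least half of the others. Repeatedly removing such a vertex, together with those it beats, produces a set $\mathcal D$ of $\mathcal O(M\ln M)$ far formulas such that every other far formula is beaten by a member of $\mathcal D$.

A satisfiable formula lies outside $\mathcal D$ and beats every member of it. No $\gamma$-far formula has both properties. Hard-wiring $\mathcal D$ therefore gives circuits of size $M^{\mathcal O(1)}2^{c_0M/2}$ that distinguish the two classes. This contradicts the assumption. ∎
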